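\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Tail conditional expectations and optimal tail bounds for negatively related random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a sum of negatively related (for instance, negatively associated) $[0,1]$-valued random variables, and let $T$ be a sum of independent Bernoulli variables with the same means. We show that $\E[S\mid S>k]\le\E[T\mid T>k]$ at every integer $k$ with $\P[S>k]>0$. From this we obtain the exact maximum of $\P[S\ge k]$ over negatively related summands, for arbitrary prescribed means and every integer $k>\E S$. When $k$ lies $z$ standard deviations of $T$ above the mean, this maximum is at most $(1+z^{-2})\,\P[T\ge k]$.
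\end{abstract}

\section{Prologue and main results}

Let $X_1,\dots,X_n$ be random variables with values in $[0,1]$ and means $p_1,\dots,p_n\in(0,1)$, and let $S$ be their sum. The letter $T$ is reserved for a sum of independent Bernoulli variables with means $p_1,\dots,p_n$. We set
\[ q_i=1-p_i,\qquad \mu=\sum_i p_i,\qquad \sigma^2=\sum_i p_iq_i,\qquad p=\mu/n,\qquad q=1-p, \]
and we let $B\sim\text{Bin}(n,p)$ and $Y\sim\text{Poi}(\mu)$. An \emph{indicator} is a $0/1$-valued random variable, and $x_+=\max\{x,0\}$.

Pelekis \cite{Pelekis} proved that, for integers $\mu<k\le n$,
\begin{equation}\label{eq:pelekis}
\E[B\mid B\ge k]\le k+\frac{(n-k)p}{k-np+p}\qquad\text{and}\qquad \E[Y\mid Y\ge k]\le k+\frac{\mu}{k+1-\mu},
\end{equation}
and turned these estimates into lower bounds on binomial and Poisson tails (see also \cite{PelekisRamon}). We ask whether upper bounds on tail conditional expectations remain valid when the summands are negatively dependent. The answer is not evident. One has $\E[S-k\mid S>k]=\E(S-k)_+/\P[S>k]$, and negative dependence can make both the numerator and the denominator exponentially smaller.

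We call $X_1,\dots,X_n$ \emph{negatively related} if
\begin{equation}\label{eq:NR}
\Cov\big(f(X_i),\,g(X_j:j\ne i)\big)\le 0
\end{equation}
for every $i$ and all bounded, measurable, coordinatewise non-decreasing $f$ and $g$. They are \emph{positively related} if the opposite inequality always holds. For indicators these are the notions used in Poisson approximation by Barbour, Holst and Janson \cite{BHJ}. Negatively associated variables \cite{JoagDev} are negatively related, so the class contains independent variables, samples drawn without replacement, and the indicators of empty urns in occupancy problems. It is closed under taking subfamilies and under replacing every $X_i$ by $1-X_i$.

The unconditional theory is well developed. The Chernoff--Hoeffding bound \cite{Hoeffding} holds for negatively related indicators (see Janson \cite{Janson}), and so does the factorial moment bound of \cite{Schmidt}:
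\begin{equation}\label{eq:factorial}
\P[S\ge k]\le \min_{1\le \ell\le k}\ p^{\ell}\binom{n}{\ell}\Big/\binom{k}{\ell}.
\end{equation}
Estimates of Poisson type, based on the Stein--Chen method or on size biasing, can be found in \cite{Arratia, BHJ, Daly}. Moreover,
\begin{equation}\label{eq:convex}
\E f(S)\le \E f(T)\quad\text{for every convex } f.
\end{equation}
This follows from the comparison theorem of Shao \cite{Shao} under negative association, and from \cite{Boutsikas} under a condition weaker than (\ref{eq:NR}). The argument of Pinelis \cite{Pinelis} and Bentkus \cite[Lemmas 4.1 and 4.2]{Bentkus} then gives, for integers $\mu<k\le n$,
\begin{equation}\label{eq:bentkus}
\P[S\ge k]\le \inf_{t<k}\frac{\E(T-t)_+}{k-t}\le e\cdot\P[T\ge k].
\end{equation}
This is the sharpest comparison between the tails of $S$ and $T$ that we know of for negatively related summands.

Less is known about conditional expectations. Ai and Pelekis \cite{Ai} compare the tail conditional expectation of a hypergeometric distribution with that of a binomial one, and there are general criteria for distributions whose likelihood ratio is unimodal \cite{Belzunce}. A negatively related sum need not have such regularity, and (\ref{eq:convex}) alone does not suffice (see Section~\ref{sec:compare}). Our first result is a monotone form of (\ref{eq:convex}), which does suffice.

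\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be negatively related and $[0,1]$-valued. Then the ratio
\[ \frac{\E(S-k)_+}{\E(T-k)_+} \]
is non-increasing in $k\in\{0,1,\dots,n-1\}$. Furthermore, for every such $k$ with $\P[S>k]>0$ and every non-decreasing convex $f:\mathbb{R}\to\mathbb{R}$,
\[ \E[f(S)\mid S>k]\le \E[f(T)\mid T>k]. \]
For positively related indicators, the ratio is non-decreasing and the last inequality is reversed.
\end{theorem}

The ratio equals $1$ at $k=0$, and (\ref{eq:convex}) says only that it never exceeds $1$. For indicators, the theorem gives $\E[S\mid S\ge k]\le\E[T\mid T\ge k]$. For general summands the strict inequality in the conditioning event is needed: two independent $\{0,3/4\}$-valued variables of mean $1/2$ have $\E[S\mid S\ge1]=3/2$, whereas $\E[T\mid T\ge 1]=4/3$.

As in \cite{Pelekis, PelekisRamon}, an upper bound on a tail conditional expectation yields a lower bound on a tail. In the present setting the resulting bound is exactly optimal.

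\begin{theorem}\label{thm:tail}
Let $X_1,\dots,X_n$ be negatively related and $[0,1]$-valued, and let $k$ be an integer. Then
\begin{align}
\P[S>k]&\ge \frac{\mu-k}{\E[T\mid T>k]-k}, &&\text{if } 0\le k<\mu, \label{eq:lower}\\
\P[S\ge k]&\le U_k:=\frac{\mu-\E[T\mid T<k]}{k-\E[T\mid T<k]}, &&\text{if } \mu<k\le n. \label{eq:upper}
\end{align}
Furthermore, for every choice of $p_1,\dots,p_n$ and every $k$ in the stated ranges, equality is attained by negatively related indicators with these means. Finally, if $\mu<k\le n$, then
\begin{equation}\label{eq:factor}
\P[T\ge k]\le U_k\le\left(1+\frac{\sigma^2}{(k-\mu)(k+1-\mu)}\right)\P[T\ge k],
\end{equation}
and the first inequality is strict when $k<n$.
\end{theorem}

Thus, at $k=\mu+z\sigma$, the factor $e$ in (\ref{eq:bentkus}) can be replaced by $1+z^{-2}$. It cannot be replaced by $1$: at every integer $\mu<k<n$, some negatively related indicators have a heavier tail than independent ones with the same means. For the smaller class of negatively associated variables we do not determine the exact maximum, but (\ref{eq:factor}) determines it up to the factor $1+z^{-2}$. The same factor appears in a Gaussian tail bound on Wiener space due to Viens \cite{Viens}.

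When only the total mean is known, the extremal quantities become binomial and Poisson.

\begin{corollary}\label{cor:bin}
Let $X_1,\dots,X_n$ be negatively related and $[0,1]$-valued, and let $k\in\{1,\dots,n\}$. If $\P[S>k-1]>0$, then
\[ \E[S\mid S>k-1]\le\E[B\mid B\ge k]\le\E[Y\mid Y\ge k]. \]
If $k>\mu$, then
\begin{equation}\label{eq:bin}
\P[S\ge k]\le\frac{kq\,\P[B=k]}{kq\,\P[B=k]+(k-\mu)\P[B<k]}\le\frac{k\,\P[Y=k]}{k\,\P[Y=k]+(k-\mu)\P[Y<k]}.
\end{equation}
Among negatively related families, the first bound in (\ref{eq:bin}) is the maximum given $n$ and $\mu$, and the second is the supremum given $\mu$.
\end{corollary}

In particular, both bounds in (\ref{eq:pelekis}) apply to $\E[S\mid S\ge k]$ for any negatively related indicators. For indicators with a common mean, and in the Poisson limit, estimates like (\ref{eq:bin}) are also within reach of Stein's method as used in \cite{BHJ}. The main contribution here is the exact answer for arbitrary individual means and $[0,1]$-valued summands.

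The three results are proved in Sections \ref{sec:main}, \ref{sec:tail} and \ref{sec:cor}. Section \ref{sec:compare} compares them with (\ref{eq:factorial}) and (\ref{eq:bentkus}).

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Put $S_i=S-X_i$, and let $T_i$ be $T$ with its $i$-th summand removed. For real $t$, write
\[ a(t)=\E(S-t)_+,\quad a_i(t)=\E(S_i-t)_+,\quad b(t)=\E(T-t)_+,\quad b_i(t)=\E(T_i-t)_+. \]
The proof combines a lower bound on each $a_i$ with an upper bound on their sum. The first of these is the usual step in proofs of (\ref{eq:convex}); compare \cite{Boutsikas, Shao}.

\begin{lemma}\label{lem:step}
If $X_1,\dots,X_n$ are negatively related, then for all $i$ and $k$,
\[ a(k+1)\le p_i\,a_i(k)+q_i\,a_i(k+1). \]
The inequality is reversed for positively related indicators. In particular,
\[ b(k+1)=p_i\,b_i(k)+q_i\,b_i(k+1). \]
\end{lemma}

\begin{proof}
We have
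\[ (S-k-1)_+-(S_i-k-1)_+=\int_0^1\mathbf{1}\{X_i>u\}\,\mathbf{1}\{S_i>k+1-u\}\,du. \]
Taking expectations and applying (\ref{eq:NR}) for each $u$ gives
\[ a(k+1)-a_i(k+1)\le\int_0^1\P[X_i>u]\,\P[S_i>k+1-u]\,du. \]
The first factor is non-increasing in $u$ and has integral $p_i$. The second is non-decreasing and has integral $a_i(k)-a_i(k+1)$. By Chebyshev's integral inequality, the right-hand side is at most $p_i(a_i(k)-a_i(k+1))$, as required.

For positively related indicators, the first inequality is reversed. The second is an equality, because $\P[X_i>u]=p_i$ on $(0,1)$. Independent indicators are both negatively and positively related, which gives the last assertion.
\end{proof}

The bound on the sum is deterministic.

\begin{lemma}\label{lem:delete}
Let $x_1,\dots,x_n\in[0,1]$ have sum $s$, and let $k\in\{0,\dots,n-1\}$. Then
\[ \sum_{i=1}^n(s-x_i-k)_+\le(n-k-1)(s-k)_++k\,(s-k-1)_+, \]
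with equality whenever $s$ is an integer.
\end{lemma}

\begin{proof}
Both sides vanish when $s\le k$, and both equal $(n-1)s-nk$ when $s\ge k+1$. It remains to treat $s=k+\theta$ with $0<\theta<1$. With $J=\{i:x_i<\theta\}$, the claim reads
\[ |J|\,\theta-\sum_{i\in J}x_i\le(n-k-1)\theta. \]
This is clear if $|J|\le n-k-1$. Otherwise $|J|=n-k+j$ for some $j\ge0$. The $k-j$ coordinates outside $J$ sum to at most $k-j$, so $\sum_{i\in J}x_i\ge\theta+j$. The left-hand side is then at most $(n-k-1)\theta-j(1-\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (First statement)]
We show by induction on $n$ that
\begin{equation}\label{eq:cross}
a(k+1)\,b(k)\le a(k)\,b(k+1)\quad\text{for all integers }k\ge0.
\end{equation}
Both sides vanish for $k\ge n-1$, and this settles the case $n=1$. Let $n\ge2$ and $0\le k\le n-2$. Then $b(k+1)$ and all the $b_i(k)$ are positive, so we may set
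\[ c=\frac{a(k+1)}{b(k+1)},\qquad c_i=\frac{a_i(k)}{b_i(k)}. \]
The induction hypothesis for the family $(X_j)_{j\ne i}$ gives $a_i(k+1)\le c_i\,b_i(k+1)$. Hence, by Lemma~\ref{lem:step},
\[ a(k+1)\le c_i\big(p_i\,b_i(k)+q_i\,b_i(k+1)\big)=c_i\,b(k+1). \]
That is, $c_i\ge c$ for every $i$. Now apply Lemma \ref{lem:delete} to the summands of $S$, and its equality case to the summands of $T$:
\begin{align*}
(n-k-1)\,a(k)+k\,a(k+1)&\ge\sum_{i}a_i(k)\ \ge\ c\sum_i b_i(k)\\
&=c\,(n-k-1)\,b(k)+c\,k\,b(k+1).
\end{align*}
The terms $k\,a(k+1)$ and $c\,k\,b(k+1)$ are equal, and $n-k-1>0$. Therefore $a(k)\ge c\,b(k)$, which is (\ref{eq:cross}).
\end{proof}

Monotonicity of the ratio controls the numerator and the denominator of a conditional expectation by the same constant.

\begin{proof}[Proof of Theorem \ref{thm:main} (Remaining statements)]
Let $R=a(k)/b(k)$, which is positive since $\P[S>k]>0$. By the first statement,
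\begin{equation}\label{eq:num}
a(t)\le R\,b(t)
\end{equation}
for all integers $t\ge k$. As $a$ is convex and $b$ is linear between consecutive integers, (\ref{eq:num}) holds for all real $t\ge k$. On the other hand, $\mathbf{1}\{S>k\}\ge(S-k)_+-(S-k-1)_+$, so
\begin{equation}\label{eq:den}
\P[S>k]\ge a(k)-a(k+1)\ge R\,\big(b(k)-b(k+1)\big)=R\cdot\P[T>k].
\end{equation}
Dividing (\ref{eq:num}) by (\ref{eq:den}), we find
\[ \E[(S-t)_+\mid S>k]\le\E[(T-t)_+\mid T>k]\quad\text{for all }t\ge k. \]
On $[k,n]$, a non-decreasing convex function can be written as $f(x)=f(k)+\int(x-t)_+\,d\gamma(t)$, where $\gamma$ is a finite non-negative measure on $[k,n]$. Integrating against $\gamma$ proves the second statement.

Suppose now that the $X_i$ are positively related indicators. Then Lemma \ref{lem:step} is reversed and Lemma \ref{lem:delete} holds with equality, so the same induction proves the reverse of (\ref{eq:cross}). Since $S$ is integer valued, $a$ is linear between consecutive integers and the first inequality in (\ref{eq:den}) is an equality. Hence (\ref{eq:num}) and (\ref{eq:den}) are both reversed, and so is the conclusion.
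\end{proof}

\section{Proof of Theorem \ref{thm:tail}}\label{sec:tail}

The two inequalities follow from the case $f(x)=x$ of Theorem \ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:tail} (First statement)]
If $0\le k<\mu$, then $\P[S>k]>0$ and
\[ \mu-k\le\E(S-k)_+=\P[S>k]\,\big(\E[S\mid S>k]-k\big)\le\P[S>k]\,\big(\E[T\mid T>k]-k\big). \]
This is (\ref{eq:lower}). If $\mu<k\le n$, apply (\ref{eq:lower}) to the variables $1-X_i$ and the integer $n-k$. The result is
\[ \P[S<k]\ge\frac{k-\mu}{k-\E[T\mid T<k]}, \]
which is (\ref{eq:upper}).
\end{proof}

Equality holds in (\ref{eq:upper}) if $S$ never exceeds $k$ and, conditionally on being less than $k$, has the same law as $T$ does. We now construct such a family. Fix an integer $k$ with $\mu<k\le n$. For $A\subseteq[n]=\{1,\dots,n\}$, define
\[ w(A)=\prod_{j\in A}p_j\prod_{j\notin A}q_j,\qquad
v(A)=\begin{cases} w(A), & |A|<k,\\[2pt] \dfrac{w(A)}{k-\mu}\displaystyle\sum_{j\in A}q_j, & |A|=k,\\[2pt] 0, & |A|>k,\end{cases} \]
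and let $V=\sum_A v(A)$.

\begin{lemma}\label{lem:extremal}
Choose a random subset of $[n]$ with probabilities $v(A)/V$, and let $X_i$ be the indicator that it contains $i$. Then $X_1,\dots,X_n$ are negatively related and $\E X_i=p_i$ for every $i$.
\end{lemma}

\begin{proof}
We write $A+j$ and $A-j$ for $A\cup\{j\}$ and $A\setminus\{j\}$. We use the identities
\[ q_j\,w(A+j)=p_j\,w(A)\quad(j\notin A),\qquad\qquad \sum_{j\in A}q_j=k-\mu+\sum_{j\notin A}p_j\quad(|A|=k). \]
Fix $i$ and a function $g$ of $(X_j)_{j\ne i}$, regarded as a function on the subsets of $[n]-i$. Then
\[ V\cdot\E[(X_i-p_i)\,g]=\sum_{A\subseteq[n]-i}d(A)\,g(A),\qquad\text{where } d(A)=q_i\,v(A+i)-p_i\,v(A). \]
The two identities show that $d(A)=0$ unless $|A|\in\{k-1,k\}$, and that
\[ d(A)=\begin{cases}\ \ \dfrac{p_i}{k-\mu}\displaystyle\sum_{j\notin A+i}p_j\,w(A), & |A|=k-1,\\[16pt] -\dfrac{p_i}{k-\mu}\displaystyle\sum_{j\in A}p_j\,w(A-j), & |A|=k.\end{cases} \]
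Pairing the term $(A,j)$ of the first kind with the term $(A+j,j)$ of the second, we obtain
\[ V\cdot\E[(X_i-p_i)\,g]=-\frac{p_i}{k-\mu}\sum_{\substack{A\subseteq[n]-i\\|A|=k-1}}\ \sum_{j\notin A+i}p_j\,w(A)\,\big(g(A+j)-g(A)\big). \]
The choice $g=1$ gives $\E X_i=p_i$. The left-hand side is therefore $V\cdot\Cov(X_i,g)$, and the right-hand side is non-positive when $g$ is non-decreasing. A non-decreasing function of the indicator $X_i$ is affine with non-negative slope, so (\ref{eq:NR}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail} (Second statement)]
For the family of Lemma \ref{lem:extremal} we have $S\le k$ and $\E[S\mid S<k]=\E[T\mid T<k]$. Hence
\[ \mu=k\cdot\P[S\ge k]+\E[T\mid T<k]\cdot\big(1-\P[S\ge k]\big), \]
which says that $\P[S\ge k]=U_k$. To attain (\ref{eq:lower}), carry out the construction with the means $q_i$ and the integer $n-k$, and replace each indicator by its complement.
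\end{proof}

For the last statement we need a version of the Poisson estimate in (\ref{eq:pelekis}) with the variance in place of the mean.

\begin{lemma}\label{lem:excess}
For integers $\mu<k\le n$, we have $\displaystyle \E[T\mid T\ge k]\le k+\frac{\sigma^2}{k+1-\mu}$.
\end{lemma}

\begin{proof}
Conditioning on $T_i$ for each $i$ gives the standard identity
\begin{equation}\label{eq:cov}
\E[(T-\mu)\,h(T)]=\sum_ip_iq_i\,\E\big[h(T_i+1)-h(T_i)\big],
\end{equation}
valid for every function $h$. Take $h(x)=(x-k)_+$. Since $h(T)=0$ unless $T\ge k+1$,
\[ (k+1-\mu)\,\E(T-k)_+\le\E[(T-\mu)\,h(T)]=\sum_ip_iq_i\,\P[T_i\ge k]\le\sigma^2\,\P[T\ge k].\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail} (Third statement)]
Set
\[ F=\frac{\E[(T-\mu)\mathbf{1}\{T\ge k\}]}{k-\mu}=\left(1+\frac{\E[T\mid T\ge k]-k}{k-\mu}\right)\P[T\ge k]. \]
Since $\E T=\mu$, we have $(k-\mu)F=(\mu-\E[T\mid T<k])\,\P[T<k]$, and so
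\begin{equation}\label{eq:UF}
U_k=\frac{F}{F+\P[T<k]}.
\end{equation}
Now $F\ge\P[T\ge k]$, with strict inequality when $k<n$. The right-hand side of (\ref{eq:UF}) is strictly increasing in $F$, which gives the first inequality in (\ref{eq:factor}) and its strictness. The denominator in (\ref{eq:UF}) is at least $1$, so $U_k\le F$, and Lemma \ref{lem:excess} gives the second inequality.
\end{proof}

\section{Proof of Corollary \ref{cor:bin}}\label{sec:cor}

The sum $T$ can itself be represented with equal means, so that Theorem \ref{thm:main} applies a second time. This fact is known (see Pemantle \cite{Pemantle}), and we recall its short proof.

\begin{lemma}\label{lem:sym}
For every $N\ge n$ there are $N$ negatively related indicators, each of mean $\mu/N$, whose sum has the law of $T$.
\end{lemma}

\begin{proof}
Given $T$, choose a uniformly random subset of $[N]$ of size $T$, and let $I_1,\dots,I_N$ be its indicators. Each set of size $j$ has probability $r_j=\P[T=j]/\binom Nj$. Up to a constant factor, $\P[T=j]$ is the $j$-th elementary symmetric function of the $N$ numbers $p_1/q_1,\dots,p_n/q_n,0,\dots,0$. By Newton's inequalities, $r_{j+1}/r_j$ is non-increasing for $0\le j\le\min\{n,N-1\}$. Hence so is $h(j)=r_{j+1}/(r_j+r_{j+1})$.

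Fix $i$ and let $J=T-I_i$. Then $\E[I_i\mid I_l:l\ne i]=h(J)$. If $g$ is a non-decreasing function of $(I_l)_{l\ne i}$, then $\E[g\mid J]=G(J)$, where $G(j)$ is the average of $g$ over the $j$-element subsets of $[N]-i$. Adding a uniformly chosen new element to a uniform $j$-element subset shows that $G$ is non-decreasing. Therefore $\Cov(I_i,g)=\Cov(h(J),G(J))\le0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bin}]
Let $B_N\sim\text{Bin}(N,\mu/N)$ with $N\ge n$. Applying Theorem \ref{thm:main} to the indicators of Lemma \ref{lem:sym} and to their complements gives
\[ \E[T\mid T\ge k]\le\E[B_N\mid B_N\ge k],\qquad \E[T\mid T<k]\ge\E[B_N\mid B_N<k]. \]
Use this first with $N=n$. Then use it with $B$ in the role of $T$ and let $N\to\infty$. The right-hand sides converge to their Poisson counterparts, since they depend only on $\mu$ and on $\P[B_N=j]$ for $j<k$. We obtain
\begin{gather*}
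\E[T\mid T\ge k]\le\E[B\mid B\ge k]\le\E[Y\mid Y\ge k],\\
\E[T\mid T<k]\ge\E[B\mid B<k]\ge\E[Y\mid Y<k].
\end{gather*}
The first line and Theorem \ref{thm:main} prove the first assertion.

For $k>\mu$, the function $x\mapsto(\mu-x)/(k-x)$ is decreasing on $x<k$. So the second line shows that $U_k$ does not decrease when $T$ is replaced by $B$ and then by $Y$. By (\ref{eq:cov}),
\[ \E[(B-\mu)\mathbf{1}\{B\ge k\}]=npq\,\P[\text{Bin}(n-1,p)=k-1]=kq\,\P[B=k]. \]
Substituting this into (\ref{eq:UF}) identifies the first bound in (\ref{eq:bin}) as the value of $U_k$ for equal means, which is attained by Theorem \ref{thm:tail}. The second bound is its limit as $n\to\infty$ with $\mu$ fixed.
\end{proof}

\section{Comparisons}\label{sec:compare}

For equal means, the quantity $F$ in (\ref{eq:UF}) is $\frac{kq}{k-np}\P[B=k]$. This is Feller's classical upper bound on the binomial tail \cite[p.~151]{Feller}, an ingredient in the proof of (\ref{eq:pelekis}). Since $U_k\le F$, Corollary \ref{cor:bin} shows that Feller's bound holds for every negatively related sum of $n$ variables in $[0,1]$ with mean $np$.

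Being attained, the bound $U_k$ never exceeds the bounds in (\ref{eq:factorial}) and (\ref{eq:bentkus}). The table gives rounded values for $n=20$ and $p_1=\dots=p_n=1/2$.

\begin{center}
\begin{tabular}{c|cccc}
$k$ & $\P[B\ge k]$ & $U_k$ & infimum in (\ref{eq:bentkus}) & bound (\ref{eq:factorial})\\ \hline
12 & 0.252 & 0.325 & 0.440 & 0.612\\
14 & 0.0577 & 0.0642 & 0.0858 & 0.164\\
16 & 0.00591 & 0.00616 & 0.00742 & 0.0169
\end{tabular}
\end{center}

If $\sigma\to\infty$ and $(k-\mu)/\sigma\to z>0$, then (\ref{eq:UF}) and the central limit theorem give
\[ U_k\to\frac{\varphi(z)}{\varphi(z)+z\,\Phi(z)}, \]
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. At $z=2$ this limit is about $0.0269$. The normal tail is about $0.0228$, and the infimum in (\ref{eq:bentkus}) tends to about $0.058$.

Finally, the properties behind (\ref{eq:factorial}) and (\ref{eq:bentkus}) are too weak to imply either theorem. Take $n=3$ and all means equal to $1/2$.

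\begin{itemize}
\item Let $(X_1,X_2,X_3)$ be uniform on the four $0/1$ vectors with even sum. Then $\E\prod_{i\in A}X_i\le2^{-|A|}$ for every $A$, which is all that (\ref{eq:factorial}) requires. However, $\E[S\mid S>0]=2$ exceeds $\E[T\mid T>0]=12/7$, and $\P[S\ge2]=3/4$ exceeds $U_2=3/5$.

\item Let $X_1$ be a fair bit. If $X_1=0$, put $X_2=X_3=1/2$. If $X_1=1$, let $X_2$ and $X_3$ be independent fair bits. Jensen's inequality gives (\ref{eq:convex}). However, $\E[S\mid S>1]=7/3$ exceeds $\E[T\mid T>1]=9/4$, and $\P[S>1]=3/8$ is smaller than the bound $2/5$ in (\ref{eq:lower}).
\end{itemize}

\end{document}
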